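# Computational Thresholds for Choosing the Instrumental Distribution of a Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental rejection sampling trains a Boltzmann machine by refining samples from a product distribution that minimizes an $\alpha$-divergence from the Gibbs state. We determine when this distribution can be found efficiently, for every $\alpha\in(0,\infty]$. For machines of degree at most $\Delta$ with weights of magnitude at most $\beta$, there is a sharp threshold at
$$\beta_\alpha=\frac1{2\alpha}\log\frac{\Delta}{\Delta-2\min(\alpha,1)}.$$
Below it we give a polynomial-time algorithm. Above it even a crude approximation is NP-hard to find. In particular, the $\alpha=2$ distribution becomes intractable at half the weight at which sampling does. We find the corresponding threshold for full Boltzmann machines. For ferromagnets, the problem is easy when $\alpha\le1$ or $\alpha=\infty$ and is #BIS-equivalent in between. Finally, we show that for $\beta<\beta_1$ the choice $\alpha=1$ nearly minimizes the rejection cost, whereas $\alpha=2$ can be exponentially worse.

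## 1 Introduction

In 2015, Wiebe, Kapoor, Granade and Svore turned a quantum algorithm for training Boltzmann machines into a classical one, called instrumental rejection sampling (IRS) [1]. It draws configurations from a product distribution $Q$ and rejects enough of them that the rest resemble the Gibbs distribution. Their error bound is proportional to the $\alpha=2$ divergence, so they recommend the product distribution $Q_{\alpha=2}$ that minimizes it. Their cost analysis assumes that $Q$ is supplied, and the message-passing methods suggested for finding it minimize only a local surrogate of the divergence [2]. Can the instrumental distribution be harder to obtain than the samples it is meant to produce?

Earlier work treats two values of $\alpha$. At $\alpha=1$ the optimum is the product of the true marginals. The threshold is then tree uniqueness for sparse machines [3–6] and spectral width one for full machines [7, 8]. The limit $\alpha\to0$ is the mean-field approximation, which is NP-hard in general and tractable under Dobrushin's condition or for ferromagnets [9, 10].

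For other orders, the closest result we know is due to Feng and Fu [11]. They find a threshold for *evaluating* an integer-order $\chi^\alpha$-divergence between two given Ising models. Their rescaling of the weights also underlies our case $\alpha>1$. Their hard instances have no biases, however, so the optimal product distribution for them is simply uniform.

Here we classify the problem of *finding* the optimum at every positive order (Table 1). There are two different obstructions. For $\alpha>1$ the objective is convex, but it involves a machine with larger weights. For $\alpha<1$ the objective is still easy to evaluate at the threshold, but its optimum splits in two, and the choice between the two can encode MAX-CUT. The resulting curve $\beta_\alpha$ rises from Dobrushin's value $1/\Delta$ to the sampling threshold $\beta_1$ and then falls to zero. The answer to our question is therefore yes for every $\alpha\ne1$.

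| | $0<\alpha<1$ | $\alpha=1$ (known) | $1<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|---|
| Critical weight at degree $\Delta$ | $\frac1{2\alpha}\log\frac\Delta{\Delta-2\alpha}$ | $\frac12\log\frac\Delta{\Delta-2}$ | $\frac1{2\alpha}\log\frac\Delta{\Delta-2}$ | $0$ |
| Critical spectral width | $1$ | $1$ | $1/\alpha$ | $0$ |
| Ferromagnets | easy | easy | #BIS-equivalent | easy |

*Table 1: Complexity of finding the best product distribution in $\alpha$-divergence.*

## 2 Optimal Instrumental Distributions

We use units $x_i=\pm1$; for $0/1$ units, all weight thresholds are multiplied by four. A machine has a symmetric weight matrix $w$ with zero diagonal and a bias vector $b$. Put
$$P(x)=e^{x^Twx/2+b\cdot x},\qquad Z=\sum_xP(x),\qquad B=\max_i\sum_j|w_{ij}|.$$
Fix $\alpha$, either a positive rational or $\infty$. For a product distribution $Q$ let
$$F(Q)=\frac1\alpha\log\sum_xP(x)^\alpha Q(x)^{1-\alpha},\tag{1}$$
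with $F(Q)=\log\max_xP(x)/Q(x)$ when $\alpha=\infty$. By Jensen's inequality $F$ is nondecreasing in $\alpha$, and it equals $\log Z$ at $\alpha=1$. Define the loss
$$L_\alpha(Q)=|F(Q)-\log Z|\quad(\alpha\ne1),\qquad L_1(Q)={\rm KL}(P/Z\,\|\,Q).$$
The divergence $D_\alpha(P/Z\,\|\,Q)$ of [1, 2] is an increasing function of $L_\alpha$. For example, $1+2D_2=e^{2L_2}$. Also, $e^{L_\infty}$ is the mean number of proposals in exact rejection sampling.

We call $Q$ *$\epsilon$-optimal* if its loss is within $\epsilon$ of the minimum over product distributions. An algorithm *fits* a class of machines if it returns an $\epsilon$-optimal $Q$ with probability at least $2/3$, in time polynomial in the input length, $B$, $\|b\|_\infty$ and $1/\epsilon$. We write $V$ for the value of $F$ at an optimum.

Optima have full support. For $\alpha\ge1$ the loss is otherwise infinite. For $\alpha<1$ the sum in (1) depends on one marginal $q$ as $a_+q^{1-\alpha}+a_-(1-q)^{1-\alpha}$ with $a_\pm>0$, which is not maximal at $q=0$ or $1$. We therefore represent outputs as
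$$Q_\theta(x)=e^{\theta\cdot x-\ell(\theta)},\qquad \ell(\theta)=\sum_i\log(2\cosh\theta_i).$$
With $s=1-1/\alpha$,
$$F(\theta)=\psi(b-s\theta)+s\,\ell(\theta),\qquad \psi(u)=\frac1\alpha\log\sum_xe^{\alpha(x^Twx/2+u\cdot x)}.\tag{2}$$
At $\alpha=\infty$ we read $\psi(u)=\max_x(x^Twx/2+u\cdot x)$. Thus $F$ is convex when $\alpha>1$.

For a machine with weights $J$ and biases $h$, let $m(J,h)$ be its mean and $C(J,h)$ its covariance. Let $f(J,h)=\operatorname{artanh}m(J,h)$ be its vector of effective fields. For finite $\alpha$, the *tilted distribution* proportional to $P^\alpha Q_\theta^{1-\alpha}$ has effective fields
$$T(\theta)=f\big(\alpha w,\ \alpha b+(1-\alpha)\theta\big),\qquad\text{and}\qquad\nabla F(\theta)=s\big(\tanh\theta-\tanh T(\theta)\big).\tag{3}$$
Since $|f_i-h_i|\le\sum_j|J_{ij}|$, the loss increases with $|\theta_i-b_i|$ once this exceeds $B$. Optima therefore lie in the box $b+[-B,B]^n$ and satisfy $\theta=T(\theta)$. Letting $\alpha\to\infty$ shows that the box also contains an optimum for $\alpha=\infty$.

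The next lemma is the $n$-unit form of a familiar identity for Rényi information [12]. We write $H$ for entropy and $\bar\rho$ for the product of the marginals of $\rho$.

**Lemma 1.** *For finite $\alpha$ let $\Phi(\rho)=\mathbb E_\rho\log P+H(\rho)/\alpha+sH(\bar\rho)$. Then*
$$F(Q)=\max_\rho\big[\Phi(\rho)+s\,{\rm KL}(\bar\rho\,\|\,Q)\big],\tag{4}$$
*with the maximum at the tilted distribution, and $V=\max_\rho\Phi(\rho)$. If $\alpha<1$ and $\rho$ maximizes $\Phi$, then $\bar\rho$ is optimal.*

*Proof.* Equation (4) is the Gibbs variational principle for $P^\alpha Q^{1-\alpha}$, combined with $-\mathbb E_\rho\log Q=H(\bar\rho)+{\rm KL}(\bar\rho\|Q)$. If $s<0$, maximizing (4) over $Q$ sets $Q=\bar\rho$, which gives the other claims. If $s\ge0$, then (4) gives $V\ge\max\Phi$. Equality holds because at an optimum the tilted distribution has the same marginals as $Q$. ∎

For $\alpha<1$ the complexity is governed by the largest eigenvalue of a correlation matrix. Let $\chi(J)$ be the least number such that
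$$C(J,h)\preceq\chi(J)\operatorname{diag}C(J,h)\qquad\text{for all }h.$$

**Lemma 2.** *Let $\alpha<1$ and $\chi(\alpha w)\le1/(1-\alpha)$. If $\theta^0=0$ and $\|\theta^{k+1}-T(\theta^k)\|_\infty\le\delta$ for all $k$, then*
$$V-F(\theta^K)\le|s|\,n\,(1/K+4K\delta).$$

This is a global guarantee for Minka's moment-matching iteration [2]. The proof, given in the appendix, uses the link between correlation bounds and entropy found in the theory of entropic independence [13], together with Arimoto's telescoping argument [14].

## 3 Fitting instrumental distributions to Boltzmann machines

### 3.1 Sparse machines

**Theorem 1.** *Fix $\Delta\ge3$, $\beta>0$ and $\alpha\in(0,\infty]$. Let*
$$\beta_\alpha=\frac1{2\alpha}\log\frac{\Delta}{\Delta-2\min(\alpha,1)},\qquad\beta_\infty=0.$$
*Consider machines of degree at most $\Delta$ with all $|w_{ij}|\le\beta$.*

*(a) If $\beta<\beta_\alpha$, or if $\beta=\beta_\alpha$ and $\alpha<1$, a deterministic algorithm fits this class.*

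*(b) If $\beta>\beta_\alpha$, there is $c>0$ such that no randomized polynomial-time algorithm finds a $cn$-optimal distribution unless ${\rm NP}={\rm RP}$. This holds even for restricted Boltzmann machines.*

The proofs of Theorems 1–3 are in the appendix. Two orders are of special interest for IRS.

At $\alpha=2$, take $\beta_1/2<\beta<\beta_1$. The Gibbs distribution can then be sampled efficiently. Yet unless ${\rm NP}={\rm RP}$, no efficient method finds a product distribution whose $D_2$ is within a factor $e^{cn}$ of the minimum.

At $\alpha=1/2$, the quantity $e^{-L_{1/2}}$ is the fidelity between $\sum_x\sqrt{P(x)/Z}\,|x\rangle$ and $\sum_x\sqrt{Q(x)}\,|x\rangle$. Finding the product state closest to the target of quantum rejection sampling therefore has threshold $\log\frac\Delta{\Delta-1}$.

### 3.2 Full machines

Without a degree bound, the natural parameter is the *width* $\lambda_{\max}(w)-\lambda_{\min}(w)$.

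**Theorem 2.** *Fix $\gamma>0$ and $\alpha\in(0,\infty]$, and let $\gamma_\alpha=1/\max(\alpha,1)$. Consider machines of width at most $\gamma$.*

*(a) If $\gamma<\gamma_\alpha$, or if $\gamma=\gamma_\alpha$ and $\alpha<1$, a randomized algorithm fits this class.*

*(b) If $\gamma>\gamma_\alpha$, there is $c>0$ such that no randomized polynomial-time algorithm finds a $cn$-optimal distribution unless ${\rm NP}={\rm RP}$.*

### 3.3 Ferromagnetic machines

A machine is *ferromagnetic* if $w\ge0$ and $b\ge0$ entrywise. Its partition function has a fully polynomial randomized approximation scheme (FPRAS), however large the weights are [15]. Counting independent sets in bipartite graphs (#BIS) is conjectured to have none.

**Theorem 3.** *Ferromagnetic machines can be fitted when $0<\alpha\le1$ and when $\alpha=\infty$. For each $1<\alpha<\infty$, they can be fitted if and only if #BIS has an FPRAS.*

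The difficulty for $\alpha>1$ is that the tilted biases $\alpha b+(1-\alpha)\theta$ can have both signs.

### 3.4 Cost of rejection sampling

The divergence $D_2$ gives only an upper bound on the error of IRS. The condition required by Theorem 1 of [1] is measured directly by
$$\kappa_\epsilon(Q)=\inf\Big\{\kappa:\ \sum_x\big(P(x)/Z-\kappa Q(x)\big)_+\le\epsilon\Big\}.$$
The order with the largest tractable region is also nearly optimal for this cost.

**Theorem 4.** *For every machine, every product distribution $Q$ and all $\epsilon,\delta>0$ with $\epsilon+\delta<1$,*
$$\kappa_{\epsilon+\delta}(Q_{\alpha=1})\le e^{\chi(w)/\delta}\,\kappa_\epsilon(Q).$$

*Proof.* Let $p_i$ and $q_i$ be the marginals of $P/Z$ and $Q$. Put
$$g_i=2\big(1-\sqrt{q_i(x_i)/p_i(x_i)}\big),\qquad d_i=\sum_{x_i}\big(\sqrt{p_i(x_i)}-\sqrt{q_i(x_i)}\big)^2,\qquad d=\sum_id_i.$$
Then $\log(p_i/q_i)\ge g_i$, and under $P/Z$ we have $\mathbb Eg_i=d_i$ and $\mathbb Eg_i^2=4d_i$. Each $g_i$ is affine in $x_i$, so $\operatorname{Var}\sum_ig_i\le4\chi d$, where $\chi=\chi(w)$. By Chebyshev's inequality, outside a set of probability at most $\delta$,
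$$\log\frac{Q_{\alpha=1}(x)}{Q(x)}\ge d-2\sqrt{\chi d/\delta}\ge-\chi/\delta.$$
Hence $\sum_x(P/Z-\kappa e^{\chi/\delta}Q_{\alpha=1})_+\le\delta+\sum_x(P/Z-\kappa Q)_+$. ∎

When $\beta<\beta_1$ or $\gamma<1$, Appendix A bounds $\chi(w)$ independently of $n$.

No such guarantee holds for $Q_{\alpha=2}$. Take $n/2$ disjoint edges of weight $\operatorname{artanh}\tau>0$, with a small common bias $b_0>0$. Solving $\theta=T(\theta)$ to first order in $b_0$ gives
$$\theta_i=(1+\tau)b_0\quad(\alpha=1),\qquad \theta_i=\Big(1+\frac{\tau}{1+\tau+\tau^2}\Big)b_0\quad(\alpha=2).$$
The two distributions therefore differ. For either one and any fixed $\epsilon\in(0,1)$, the law of large numbers shows that $(2/n)\log\kappa_\epsilon$ converges to the KL divergence on one edge. Only $Q_{\alpha=1}$ minimizes this, so $Q_{\alpha=2}$ is exponentially more costly.

## 4 Outlook

Several questions remain. We have not treated the critical point for $\alpha\ge1$, or the complexity of minimizing $\kappa_\epsilon$ itself above $\beta_1$. Our lower bounds are also worst-case statements, and do not address machines for which the best $D_2$ is promised to be small.

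It would also be useful to extend the classification to the hedged distributions of [1]. A mixture of two products can represent both optima of one of our gadgets, and we do not know whether allowing mixtures moves the threshold.

## Appendix A: Review of Ising models

We use the following published results.

**(A1)** If $J,h\ge0$, every moment $\langle\prod_{i\in S}x_i\rangle$ is nonnegative and nondecreasing in $J$ and $h$ (Griffiths' inequalities [16]).

**(A2)** If $J$ has width at most $\gamma<1$, then $(1-\gamma)\operatorname{Var}\varphi\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid x_{-i})$ for all $h$ and all functions $\varphi$ [7, Theorem 1]. The partition function has an FPRAS [17, Theorem 1.1]. Taking $\varphi$ linear gives $\chi(J)\le1/(1-\gamma)$. Clamping a unit does not increase the width, so each $f_i$ can be estimated efficiently from a ratio of partition functions.

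**(A3)** For $J,h\ge0$ the partition function has an FPRAS [15]. For $J\ge0$ and arbitrary $h$, it has one if and only if #BIS does [18]. In either case an FPRAS gives additive estimates of the means, since $\langle e^{x_i}\rangle=\cosh1+m_i\sinh1$. For $J\ge0$ and arbitrary $h$, a most likely configuration is found by a minimum cut.

**(A4)** Let $R_\pm$ denote the law of independent units of mean $\pm m_0$. For $\Delta\ge3$ and $J_0>\beta_1$ there is $m_0\in(0,1)$ with the following property. For every $k$, some bipartite graph of degree at most $\Delta$ has $3k$ *terminals* of degree at most $\Delta-1$ on each side, and with weights $J_0$ and no biases their joint law is pointwise within a factor $2$ of $(R_++R_-)/2$. This is [19, Lemma 9], building on [5], after flipping the units on one side. Spin-flip symmetry makes the two means opposite.

**(A5)** Give the complete graph on $n_0$ units weights $a/n_0$ and no biases, and let $n_0\to\infty$. If $0<a<1$, then $n_0^{-1/2}\sum_ix_i$ converges in law to $\mathcal N(0,1/(1-a))$. If $a>1$, any fixed number of units converge in law to $(R_++R_-)/2$, where $m_0=\tanh(am_0)>0$ [16].

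**(A6)** For a cubic graph $\mathcal G$ on $N$ vertices put $\Lambda=\max_{\sigma\in\{\pm1\}^N}\big(-\sum_{uv\in\mathcal G}\sigma_u\sigma_v\big)$. For some $c_0>0$, estimating $\Lambda$ within $c_0N$ is NP-hard [20].

We also use projected subgradient descent. It minimizes a convex Lipschitz function on a box to accuracy $\epsilon$, using subgradients of inverse-polynomial accuracy. The number of steps is polynomial in the Lipschitz constant, the diameter and $1/\epsilon$.

The next two lemmas follow from known methods: Weitz's recursion [3, 4], and the four-copy argument of Ellis and Monroe [21]. We prove the forms that we need.

**Lemma 3.** *Fix $t<1/(\Delta-1)$. If $J$ has degree at most $\Delta$ and all $\tanh|J_{ij}|\le t$, then*
$$\chi(J)\le\frac{1+t}{1-(\Delta-1)t},$$
*and $f(J,h)$ can be computed deterministically within $\delta$ in time polynomial in the input length and $1/\delta$.*

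*Proof.* Let unit $i$ have neighbors $j_1,\dots,j_d$ with weights $J_1,\dots,J_d$, and let $J'$ be $J$ with $i$ deleted. Changing $x_i$ from $-1$ to $1$ on one edge at a time gives
$$f_i(J,h)=h_i+\sum_{k=1}^d\operatorname{artanh}\big(\tanh J_k\,\tanh f_{j_k}(J',h^{(k)})\big),$$
where $h^{(k)}=h+\sum_{l<k}J_le_{j_l}-\sum_{l>k}J_le_{j_l}$. Each summand is a $t$-Lipschitz function of $f_{j_k}$, and $j_k$ has degree at most $\Delta-1$ in $J'$.

By induction on $n$, a unit of degree at most $\Delta-1$ has $\|\nabla_hf_i\|_1\le a:=1/(1-(\Delta-1)t)$. Every unit then has $\|\nabla_hf_i\|_1\le1+\Delta ta=(1+t)a$. The Jacobian of $f$ is $(\operatorname{diag}C)^{-1}C$, so this bounds its eigenvalues.

Truncating the recursion at depth $r$ causes error $O(((\Delta-1)t)^r)$, so depth $O(\log(1/\delta))$ suffices. ∎

**Lemma 4.** *If $J,h\ge0$, then $f_i\ge h_i$, $\partial_{h_j}f_i\ge0$ and $\partial_{h_j}\partial_{h_k}f_i\le0$.*

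*Proof.* The first two claims follow from (A1). Second derivatives involving $h_i$ vanish. For $j,k\ne i$ the second derivative is $(C^+_{jk}-C^-_{jk})/2$, where $C^\pm$ is the covariance given $x_i=\pm1$.

Draw $x^1,x^3$ given $x_i=1$ and $x^2,x^4$ given $x_i=-1$, all independently. At each other unit make the orthogonal change of variables
$$a=\tfrac{x^1+x^2+x^3+x^4}2,\quad p=\tfrac{x^1+x^2-x^3-x^4}2,\quad c=\tfrac{x^1-x^2+x^3-x^4}2,\quad q=\tfrac{-x^1+x^2+x^3-x^4}2.$$
The quadratic terms keep their form, and the linear terms become $2\sum_{j\neq i}(h_ja_j+J_{ij}c_j)$. The exponent of the joint density thus has nonnegative coefficients.

At one unit, the 16 values of $(a,p,c,q)$ are the eight vectors $\pm2e_r$ and the eight sign vectors with product $1$. Every monomial has a nonnegative sum over these values. Expanding the exponential therefore gives $0\le\mathbb E[p_jq_k]=(C^-_{jk}-C^+_{jk})/2$. ∎

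Finally, we use the expansion
$$\frac{Z(J,h)}{Z(J,0)}=\prod_i\cosh h_i\ \sum_S\Big\langle\prod_{i\in S}x_i\Big\rangle_{J,0}\ \prod_{i\in S}\tanh h_i.\tag{5}$$

## Appendix B: Proofs

### B.1 Proof of Lemma 2

For $m\in(-1,1)^n$ let $\Gamma(m)$ be the maximum of $\Phi$ over distributions with mean $m$. The maximizer is the machine with weights $\alpha w$ and the unique biases $h(m)$ that give mean $m$. Exponential-family duality yields
$$\nabla\Gamma=b-\frac{h(m)}\alpha+|s|\operatorname{artanh}m,\qquad \alpha\nabla^2\Gamma=-C^{-1}+(1-\alpha)(\operatorname{diag}C)^{-1}.$$
The hypothesis therefore makes $\Gamma$ concave.

Let $Q_*$ be optimal with mean $m^*$, so that $V=\Gamma(m^*)$. Given $\theta$, put $\theta'=T(\theta)$ and $m=\tanh\theta'$. Then $h(m)=\alpha b+(1-\alpha)\theta$, so $\nabla\Gamma(m)=|s|(\theta'-\theta)$. By (4),
$$F(\theta)=\Gamma(m)-|s|\,{\rm KL}(Q_{\theta'}\|Q_\theta),\qquad F(\theta')\ge\Gamma(m)\ge F(\theta).$$
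Concavity now gives
$$\begin{aligned}V-F(\theta)&\le|s|\big[(\theta'-\theta)\cdot(m^*-m)+{\rm KL}(Q_{\theta'}\|Q_\theta)\big]\\&=|s|\big[{\rm KL}(Q_*\|Q_\theta)-{\rm KL}(Q_*\|Q_{\theta'})\big].\end{aligned}$$

Both ${\rm KL}(Q_*\|Q_\theta)$ and $F(\theta)/|s|$ are $2n$-Lipschitz in $\theta$ for the maximum norm, and ${\rm KL}(Q_*\|Q_{\theta^0})\le n\log2$. Summing over $k<K$, we find some $k$ with $V-F(\theta^k)\le|s|n(1/K+2\delta)$. Each later step decreases $F$ by at most $2|s|n\delta$. ∎

### B.2 Proof of Theorems 1(a) and 2(a)

Suppose $\alpha<1$, and put $t=\tanh(\alpha\beta)$. The condition $\beta\le\beta_\alpha$ is equivalent to $t\le\alpha/(\Delta-\alpha)$. It implies $t<1/(\Delta-1)$, and it rearranges to
$$\frac{1+t}{1-(\Delta-1)t}\le\frac1{1-\alpha}.$$
For full machines, $\gamma\le1$ gives $1/(1-\alpha\gamma)\le1/(1-\alpha)$. In either case, Lemma 3 or (A2) verifies the hypothesis of Lemma 2 and computes $T$ to the required accuracy.

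Suppose $1\le\alpha<\infty$. The hypotheses say that $\alpha\beta<\beta_1$ or $\alpha\gamma<1$, so $T$ can again be approximated efficiently. For $\alpha=1$ the optimum is $T(0)$. For $\alpha>1$ we minimize the convex function $F$ on $b+[-B,B]^n$ using (3). ∎

### B.3 From distributions to values

A near-optimal distribution does not reveal its own loss. We recover $V$ by integrating along the biases, in the spirit of Montanari's reduction for parameter estimation [22].

**Lemma 5.** *Fix $\alpha\in(0,\infty]$ and let $0<\epsilon<1$. There is $\delta>0$ such that $V$ can be computed within $\epsilon n$ from $\delta n$-optimal distributions for machines $(w,b+z\mathbf1)$ with $z\ge0$. The number of machines, the values of $z$ and $1/\delta$ are bounded by a polynomial in $B$, $\|b\|_\infty$ and $1/\epsilon$, independently of $n$.*

*Proof.* Let $nv(z)$ be the optimal value at bias $b+z\mathbf1$. Let $\theta$ be the parameter supplied there, and put $\mu(z)=\frac1n\sum_i\tanh\theta_i$.

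Suppose $\alpha\ne1$. Replacing $z$ by $z+\eta$ and $\theta$ by $\theta+(\eta/s)\mathbf1$ leaves the argument of $\psi$ in (2) unchanged. Taylor's theorem for $\ell$ gives, for $\eta$ of either sign,
$$\operatorname{sgn}(s)\,\big[v(z+\eta)-v(z)-\eta\mu(z)\big]\le r,\qquad r=\delta+\frac{\eta^2}{2|s|}.\tag{6}$$
If $\alpha=1$, then $v$ is convex, and Pinsker's inequality gives $|v'(z)-\mu(z)|\le\sqrt{2\delta}$. So (6) holds with sign $-1$ and $r=|\eta|\sqrt{2\delta}$.

Put $z_*=\lceil B+\|b\|_\infty+\log(2/\epsilon)\rceil$, and divide $[0,z_*]$ into steps of length $\eta$. Apply (6) in both directions on each step and sum. The two resulting Riemann sums differ by at most $2\eta$, so
$$\Big|v(z_*)-v(0)-\eta\sum_{0\le j<z_*/\eta}\mu(j\eta)\Big|\le2\eta+z_*r/\eta.$$
With $\delta=\eta^2$ the right side is $O_\alpha(z_*\eta)$, which we make at most $\epsilon/2$.

It remains to estimate $v(z_*)$. For every $\alpha$, the optimal value is at least $\log P(\mathbf1)$ and at most $\log\max_xP(x)/Q(x)$ for any product $Q$. At bias $b+z_*\mathbf1$, take $\theta=b+(z_*-B)\mathbf1$. Changing a unit from $-1$ to $1$ cannot decrease $P/Q_\theta$, so the maximum is at $\mathbf1$. Hence
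$$0\le nv(z_*)-\log P(\mathbf1)\le\sum_i\log(1+e^{-2\theta_i})\le\epsilon n/2.\qquad∎$$

The values of $\mu(z)$ that satisfy (6) in both directions form an interval. The failure probability of a randomized algorithm can therefore be reduced by taking medians.

To prove Theorems 1(b) and 2(b), it now suffices to do the following. From $\mathcal G$ we build a machine in the class with $b=0$, $B=O(1)$ and $n=O(N)$, such that for some constant $\epsilon$ an estimate of $V$ within $\epsilon n$ determines $\Lambda$ within $c_0N$. Lemma 5 and (A6) then give ${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$.

All gadgets below have constant size. Their real constants can be rounded to rationals, since $V$ is $1$-Lipschitz in each edge weight.

### B.4 Proof of Theorems 1(b) and 2(b) for $\alpha<1$

Call a connected ferromagnet on $n_0$ units with no biases *unstable* if
$$\mathbf1^TC(\alpha w,0)\mathbf1>\frac{n_0}{1-\alpha}.$$

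**Lemma 6.** *An unstable machine has exactly two optimal parameters $\pm\theta^*$, and every entry of $\theta^*$ is positive.*

*Proof.* By (3), the Hessian of $F$ at $0$ is $|s|((1-\alpha)C-I)$. It is positive in the direction $\mathbf1$, so $0$ is not optimal.

In (5), all moments are nonnegative and, by connectivity, all pair moments are positive. Thus $F(|\theta|)>F(\theta)$ whenever $\theta$ has entries of both signs. Up to sign, every optimum is therefore a nonzero nonnegative fixed point of $T$. By (A1) and connectivity, all its entries are positive.

Suppose $\theta\ne\theta'$ are positive fixed points. Exchanging them if necessary, we have $\lambda=\min_j\theta_j/\theta'_j<1$, with the minimum attained at some $i$. By Lemma 4, the analytic function $g(y)=T_i(y\theta')$ is concave on $[0,\infty)$. It satisfies
$$g(0)=0,\qquad g(1)=\theta'_i,\qquad g(y)\le(1-\alpha)y\theta'_i+\alpha B.$$
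So $g$ is not linear, and analyticity makes it strictly concave. Since $T$ is monotone,
$$\theta_i=T_i(\theta)\ge g(\lambda)>\lambda\theta'_i=\theta_i,$$
a contradiction. ∎

Fix an unstable gadget with functional $\Phi_0$, value $V_0$ and $m^*=\tanh\theta^*$. Distinguish three *left* and three *right* terminals. Take one copy of the gadget for each vertex of $\mathcal G$. For each edge $uv$, link an unused left terminal $i$ of copy $u$ to an unused right terminal $j$ of copy $v$, with weight $-\eta/(m_i^*m_j^*)$.

**Lemma 7.** *For each $\xi>0$ and all sufficiently small $\eta>0$, every $\mathcal G$ satisfies $|V-NV_0-\eta\Lambda|\le\xi\eta N$.*

*Proof.* For the lower bound, let $\sigma$ attain $\Lambda$. Give copy $v$, independently of the others, the maximizer of $\Phi_0$ with mean $\sigma_vm^*$. Lemma 1 yields $V\ge NV_0+\eta\Lambda$.

For the upper bound, let $\rho$ be any distribution. Let $\rho_v$ be its marginal on copy $v$, let $\rho'=\bigotimes_v\rho_v$, and let $U(x)$ be the contribution of the links to $\log P(x)$. Then
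$$\begin{aligned}\Phi(\rho)-\sum_v\Phi_0(\rho_v)&=\mathbb E_\rho U-\tfrac1\alpha{\rm KL}(\rho\|\rho')\\&\le\tfrac1\alpha\log\mathbb E_{\rho'}e^{\alpha U}\\&\le\mathbb E_{\rho'}U+O(\eta^2N).\end{aligned}$$
The first inequality is the Gibbs variational principle. The second is the bounded-differences inequality, since changing one copy changes $U$ by $O(\eta)$. Implied constants depend only on the gadget and $\alpha$.

By Lemmas 1 and 6, every maximizer of $\Phi_0$ has mean $\pm m^*$. By compactness, for each $\zeta\in(0,1)$ there is $a>0$ with the following property: if $\Phi_0(\rho_v)\ge V_0-a$, then the mean of $\rho_v$ is within $\zeta$ of $\sigma_vm^*$ for some sign $\sigma_v$.

Let $N'$ copies have $\Phi_0(\rho_v)<V_0-a$, and give them arbitrary signs. Copies are independent under $\rho'$, so $\mathbb E_{\rho'}U\le\eta\Lambda+O(\eta\zeta N+\eta N')$. Therefore
$$\Phi(\rho)\le NV_0+\eta\Lambda-aN'+O(\eta N'+\eta\zeta N+\eta^2N).$$
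Choose $\zeta$ small, and then $\eta$ small. ∎

Taking $\xi=c_0/2$ gives the required reduction. It remains to find unstable gadgets in the two classes.

*Sparse machines.* If $\beta>\beta_\alpha$ and $t=\tanh(\alpha\beta)$, the calculation in B.2 shows that for some finite $r$,
$$1+\sum_{k=1}^r\Delta(\Delta-1)^{k-1}t^k>\frac1{1-\alpha}.\tag{7}$$
Take a large connected $\Delta$-regular bipartite graph of girth greater than $2r+1$, with all weights $\beta$. Delete three disjoint edges outside a spanning tree. Their endpoints are the terminals, left or right according to their side.

By (A1), $C_{ij}(\alpha w,0)\ge t^{\operatorname{dist}(i,j)}$. All but $O_{\Delta,r}(1)$ units have a complete tree as their neighborhood of radius $r$. Their row sums are at least the left side of (7), and the other row sums are nonnegative. A sufficiently large gadget is thus unstable. For small $\eta$, the linked machine is bipartite, has degree at most $\Delta$, and has weights bounded by $\beta$.

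*Full machines.* Choose $1<\gamma'<\min(\gamma,1/\alpha)$. The complete graph with weights $\gamma'/n_0$ has width $\gamma'$. By (A5) and Fatou's lemma,
$$\liminf_{n_0\to\infty}\frac{\mathbf1^TC(\alpha w,0)\mathbf1}{n_0}\ge\frac1{1-\alpha\gamma'}>\frac1{1-\alpha},$$
so it is unstable for large $n_0$. The links form a matching and add only $O(\eta)$ to the width. ∎

### B.5 Proof of Theorems 1(b) and 2(b) for $\alpha\ge1$

At $b=0$ the function $F$ is convex and even, so $V=\psi(0)+sn\log2$. Hardness of $\psi(0)$ follows from the usual phase-gadget reduction [5, 8], which we arrange to be bipartite in the sparse case.

Let $\alpha$ be finite. We specify $J=\alpha w$. For sparse machines use the gadget of (A4) with $J_0=\alpha\beta$. For full machines use (A5) with $a=\alpha\gamma'$, where $1/\alpha<\gamma'<\gamma$. Choose $n_0$ so large that $6k$ terminals satisfy the same factor-$2$ bound.

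For each edge $uv$ of $\mathcal G$, add $k$ disjoint links of weight $-\eta$, from unused left terminals of copy $u$ to unused right terminals of copy $v$. A small $\eta$, independent of $k$, keeps $w$ in the class. If $Z_0$ is the partition function of the gadget, then $Z(J,0)$ is within a factor $2^N$ of
$$Z_0^N\,2^{-N}\sum_\sigma\prod_{uv\in\mathcal G}\big(\cosh\eta-m_0^2\sigma_u\sigma_v\sinh\eta\big)^k.$$
The logarithm of the expression in parentheses is $a_0-a_1\sigma_u\sigma_v$, where $a_1>0$ does not depend on $k$. Hence
$$\big|\alpha\psi(0)-N\log Z_0-\tfrac32ka_0N-ka_1\Lambda\big|\le2N\log2.$$
A large constant $k$ completes the reduction.

For $\alpha=\infty$, subdivide each edge of $\mathcal G$ and give its halves weights $\eta$ and $-\eta$. The machine is bipartite, has degree at most three and width at most $6\eta$, and satisfies $\psi(0)=\eta(3N/2+\Lambda)$. ∎

### B.6 Proof of Theorem 3

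**The case $\alpha<1$.** We use a monotone concave iteration, as Koehler does for mean field [10]. Increase every bias by $\delta=\epsilon/(8n)$, which changes $F$ by at most $\epsilon/8$. By (5), $F(|\theta|)\ge F(\theta)$.

Lowering every $\theta_i>M$ to $M$ multiplies each $Q_\theta(x)$ by at least $(1+e^{-2M})^{-n}$, so it decreases $F$ by at most $|s|ne^{-2M}$. For a suitable $M=O(\log(n/\epsilon))$, it therefore suffices to approximate a maximizer $\theta^*$ of $F$ on $[0,M]^n$.

Let $\hat T=\min(T,M)$ entrywise. By Lemma 4, this map is monotone on the nonnegative orthant, concave along its rays, and at least $\alpha\delta$ in each entry. By (3), $\theta^*=\hat T(\theta^*)$. Put $c=\alpha\delta/M$, so that $\hat T(0)\ge c\theta^*$. For $0\le r\le1$, concavity gives
$$\hat T((1-r)\theta^*)\ge(1-r)\theta^*+r\hat T(0),\qquad \hat T((1+r)\theta^*)\le(1+r)\theta^*-r\hat T(0).$$
Thus $\hat T$ contracts the relative error $r=\max_i|\theta_i/\theta_i^*-1|$ by a factor $1-c$ whenever $r\le1$. An evaluation error $\xi$ adds at most $\xi/(\alpha\delta)$ to $r$.

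Starting from $\theta=0$, polynomially many steps with inverse-polynomial $\xi$ therefore suffice. Each $\hat T_i$ is an $e^{2M}$-Lipschitz function of a ferromagnetic mean, so (A3) implements the steps.

**The other algorithms.** For $\alpha=1$, estimate the means within $\delta$ by (A3) and clip them to $[0,1-\delta]$. The excess loss is $O(n\delta)$, because two units with means $m$ and $\mu$ have KL divergence at most $(m-\mu)^2/(1-\mu^2)$.

For $\alpha>1$, apply subgradient descent to (2). Subgradients come from a minimum cut when $\alpha=\infty$, and from the assumed FPRAS for #BIS otherwise.

**Hardness for $1<\alpha<\infty$.** Assume that ferromagnets can be fitted. We first claim that $\psi(u)$ can be estimated within $\epsilon$ whenever
$$w\ge0,\qquad u_i\ge-s/4,\qquad m_i(\alpha w,\alpha u)\ge1/4\quad\text{for all }i.\tag{8}$$
The method is inversion by convex optimization, as in [23].

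For $\mu\in[1/4,1-\delta]^n$ put $\vartheta=\operatorname{artanh}\mu$. The biases $u+s\vartheta$ are nonnegative, so Lemma 5 estimates their value $V(u+s\vartheta)$ to any inverse-polynomial accuracy. By Lemma 1,
$$\Psi(\mu):=V(u+s\vartheta)-s\ell(\vartheta)=\max_\rho\Big[\mathbb E_\rho\big(x^Twx/2+u\cdot x\big)+\frac{H(\rho)}\alpha-s\,{\rm KL}(\bar\rho\|Q_\vartheta)\Big].$$
The Gibbs variational principle gives $\Psi\le\psi(u)$. Now take $\rho$ to be the machine $(\alpha w,\alpha u)$ and $\mu_i=\min(m_i,1-\delta)$. This gives $\max\Psi\ge\psi(u)-n\delta$.

The KL term is a sum of one-unit divergences, so the bracket is jointly concave in $(\rho,\mu)$. Hence $\Psi$ is concave. For fixed $\rho$ the bracket is separable in $\mu$, with first and second partial derivatives bounded by $1/\delta$ and $1/\delta^2$. So $\Psi+\|\mu\|_2^2/(2\delta^2)$ is convex, and $\Psi$ has a bounded, $\delta^{-2}$-Lipschitz gradient. Finite differences and projected gradient ascent, with $\delta=\epsilon/(2n)$, prove the claim.

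Now take a bipartite graph with $N$ vertices and $I$ independent sets. Encode membership by $y_i=1$ on the left and by $y_j=-1$ on the right. Each edge becomes a constraint $y_i\le y_j$. Add a unit $y_0$ with constraints $y_0\le y_i$ for all $i$, and give $y_0=1$ weight $2^k$, where $k\le N+3$. The total weight is $I+2^k$, of which $2^k$ lies on the all-ones configuration.

We turn this into a machine $(\alpha w,\alpha u)$ in two steps.

1. Replace each constraint by the factor $e^{-R(1+y_i)(1-y_j)}$, which has a positive coupling.
2. Replace each unit by $M'$ copies that share its bias equally, keeping its couplings on the first copy. Join consecutive copies by factors $e^{-R'(1-yy')}$.

Let $\epsilon\le1/100$. Choose $R$, $M'$ and $R'$, in that order and all polynomially bounded, so that every $u_i\ge-s/4$ and configurations that violate a constraint or have unequal copies have total weight at most $\epsilon$. Up to a known factor, $e^{\alpha\psi(u)}$ is then $I+2^k$ with additive error at most $\epsilon$.

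If $I/2^k\le1/2$, the all-ones configuration has probability at least $5/8$. Then (8) holds, and we can estimate $I/2^k$ within $\epsilon$. Start with $k=N+3$, and decrease $k$ by one while the estimate is at most $1/8$. The condition $I/2^k\le1/2$ is preserved, and the process stops by $k=2$ because $I\ge1$. At that point $I/2^k>1/10$, so we know $I$ with relative error at most $10\epsilon$. This is an FPRAS for #BIS. ∎
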